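\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Real{\mathbb R}
\def\Z{\mathbb Z}
\def\re{\mathop{\rm Re}}
\def\im{\mathop{\rm Im}}

\title{A short proof of the existence of optimal periodic structures
for sub-wavelength focusing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat slab of periodic dielectric composite can form an image of a point
source. Dobson and Simeonova posed the search for the best such slab as a
least-squares problem, and showed that a minimizer exists when the medium is
absorbing.

We give a shorter proof. Weak-$\star$ convergence of the dielectric
coefficient makes the Helmholtz operator converge in norm, so the field is a
continuous function on a compact set of parameters. No uniform estimate of the
fields and no passage to a weak limit in the equation is required. The proof
also applies to the finite part of the objective, which matters because the
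objective itself diverges for the mirror-image target. As a complement, we
extend the argument to media without absorption.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{OPTIMAL STRUCTURES FOR SUB-WAVELENGTH FOCUSING}
{OPTIMAL STRUCTURES FOR SUB-WAVELENGTH FOCUSING}

\section{Introduction}

Interest in flat lenses goes back to Veselago's study of media with negative
refractive index \cite{Veselago}, and to Pendry's prediction that a slab of
such a medium resolves details finer than the wavelength \cite{Pendry}. Luo
\textit{et al.} found that a photonic crystal made of ordinary dielectrics can
also serve as a flat lens \cite{Luo}.

Dobson and Simeonova asked which periodic composite gives the best image, when
the dielectric coefficient is restricted only by pointwise bounds. Their
theorem states that an optimal composite exists if the absorption is bounded
away from zero \cite[Theorem~3.1]{DS}. Their proof, the only one known to us,
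works with the fields. A bound uniform over all designs is obtained by
separating propagating from evanescent modes and distinguishing two cases for
the $L^2$ norm of the field. For each quasi-momentum, a weakly convergent
subsequence of fields is then extracted, and limits are taken in the
variational equation and in the traces. Existence proofs on a similar plan were
given by Dobson for antireflective structures \cite{Dobson}, and by Osting and
Weinstein for long-lived resonances \cite{OW}.

We work with the operator instead. The field is $u=A^{-1}s$, where $A$ is a
bounded operator on $H^1$. One inequality shows that $A$ is invertible. The
coefficient enters $A$ only through its integrals against products
$u\overline v$, and for $u,v$ in the unit ball of $H^1$ these products form a
precompact subset of $L^1$. Thus $A$ is continuous from the weak-$\star$
topology to the operator norm, and the theorem follows because inversion is
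continuous. The splitting of modes, the case distinction, the subsequences of
fields and the identification of their limit all disappear. The uniform bound,
which takes up most of the argument in \cite{DS}, comes out at the end as the
boundedness of a continuous function on a compact set. We also avoid the
identity $\int(\partial_xu)\overline u=0$ used in the proof of
\cite[Lemma~2.1]{DS}, which fails for $u=e^{ix}$.

The ingredients are known, and our contribution is to combine them in this
problem. Multiplying an absorbing Helmholtz form by a complex constant to make
it coercive is standard; see Graham \textit{et al.} \cite[\S2]{GSV}. Borisov
studied in general how convergence of lower-order coefficients as multipliers
between Sobolev spaces gives norm convergence of resolvents \cite{Borisov}.
Claret used continuity of operator inversion to obtain optimal boundary
impedances \cite{Claret}. Our proof of the theorem quotes only the trace,
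Rellich, Lax--Milgram and Banach--Alaoglu theorems.

Section 2 recalls the model and establishes the two properties of $A$.
Section 3 states and proves the theorem. Section 4, which is not needed for
that proof, treats media without absorption.

\section{Model problem}

We use the model of \cite{DS}. The electric field has a single component
$u(x,y)$, which satisfies $\triangle u+\omega^2\rho u=0$ at a fixed frequency
$\omega>0$.

\subsection{Periodic structure}

The dielectric coefficient $\rho$ has period $2\pi$ in $x$ and equals $1$
outside the slab $-b<y<0$. The source is at $(0,h)$, with $h>0$. Put
$\mathcal S=\Real/2\pi\Z$, $\Omega=\mathcal S\times(-b,0)$ and
$K=[-\frac12,\frac12]$, and let $\Gamma_0$ and $\Gamma_b$ be the upper and lower
boundaries of $\Omega$. We expand functions as $u=\sum_n u_n(y)e^{inx}$, and
write $\|\cdot\|_2$ for $L^2$ norms.

Let $\beta(\xi)=\sqrt{\omega^2-\xi^2}$ for $|\xi|\le\omega$ and
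$\beta(\xi)=i\sqrt{\xi^2-\omega^2}$ for $|\xi|>\omega$. For a quasi-momentum
$\alpha\in K$, set $\beta_n=\beta(n+\alpha)$,
$\nabla_\alpha=(\partial_x+i\alpha,\partial_y)$, and
\[
T_\alpha u=\sum_{n\in\Z}i\beta_nu_ne^{inx},\qquad
g_\alpha=-\frac i\pi\sum_{n\in\Z}e^{i\beta_nh}e^{inx}.
\]
The Floquet component of the field with quasi-momentum $\alpha$ solves
\begin{equation}\label{bvp}
\begin{aligned}
\nabla_\alpha\cdot\nabla_\alpha u+\omega^2\rho u&=0&&\mbox{in }\Omega,\\
(\partial_y-T_\alpha)u&=2g_\alpha&&\mbox{on }\Gamma_0,\\
(\partial_y+T_\alpha)u&=0&&\mbox{on }\Gamma_b.
\end{aligned}
\end{equation}
For $\rho\in L^\infty(\Omega)$, define an operator $A(\rho,\alpha)$ on
$H^1=H^1(\Omega)$ and an element $s_\alpha\in H^1$ by
\begin{align}
\langle A(\rho,\alpha)u,v\rangle_{H^1}
&=\int_\Omega\nabla_\alpha u\cdot\overline{\nabla_\alpha v}
-\omega^2\int_\Omega\rho u\overline v
-\int_{\Gamma_0\cup\Gamma_b}(T_\alpha u)\overline v,\label{form}\\
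\langle s_\alpha,v\rangle_{H^1}&=2\int_{\Gamma_0}g_\alpha\overline v.\nonumber
\end{align}
The operator is bounded, because $\beta_n=O(1+|n|)$ and the trace maps $H^1$
boundedly into $H^{1/2}$. As in \cite{DS}, a weak solution of (\ref{bvp}) is a
function $u\in H^1$ with $A(\rho,\alpha)u=s_\alpha$.

\subsection{Existence, uniqueness and continuity}

Fix constants $0<\rho_{r_0}\le\rho_{r_1}$ and $0<\rho_{i_0}\le\rho_{i_1}$. The
admissible class is
\[
\mathcal A=\{\rho\in L^\infty(\Omega):\
\rho_{r_0}\le\re\rho\le\rho_{r_1},\ \
\rho_{i_0}\le\im\rho\le\rho_{i_1}\ \mbox{ a.e.}\},
\]
with the weak-$\star$ topology. It is closed, since the constraints are
equivalent to the same bounds on the averages of $\rho$ over all sets of
positive measure. By the Banach--Alaoglu theorem and the separability of
$L^1(\Omega)$, it is compact and metrizable.

\begin{lemma}\label{invertible}
For $\rho\in\mathcal A$ and $\alpha\in K$, the operator $A(\rho,\alpha)$ has a
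bounded inverse. In particular, (\ref{bvp}) has exactly one weak solution.
\end{lemma}

\begin{proof}
Let $\kappa=(\rho_{r_1}+\omega^{-2})/\rho_{i_0}$ and
$\ell(z)=\re\big((1+i\kappa)z\big)=\re z-\kappa\im z$. Then
$\ell(-\omega^2\rho)\ge1$ a.e., and
$\ell(-i\beta_n)=\im\beta_n+\kappa\re\beta_n\ge0$. Hence
\begin{align*}
\ell\big(\langle Au,u\rangle_{H^1}\big)
&=\|\nabla_\alpha u\|_2^2+\int_\Omega\ell(-\omega^2\rho)|u|^2
+2\pi\sum_n\ell(-i\beta_n)\big(|u_n(0)|^2+|u_n(-b)|^2\big)\\
&\ge\|\nabla_\alpha u\|_2^2+\|u\|_2^2\ \ge\ \tfrac12\|u\|_{H^1}^2,
\end{align*}
where the last step uses $|\nabla u|^2\le2|\nabla_\alpha u|^2+\frac12|u|^2$.
The Lax--Milgram theorem now applies to $(1+i\kappa)A$.
\end{proof}

\begin{lemma}\label{continuous}
If $\rho_k\to\rho$ weak-$\star$ in $L^\infty(\Omega)$ and $\alpha_k\to\alpha$
in $K$, then $A(\rho_k,\alpha_k)\to A(\rho,\alpha)$ in operator norm, and
$s_{\alpha_k}\to s_\alpha$ in $H^1$.
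\end{lemma}

\begin{proof}
By Rellich's theorem, the unit ball $B$ of $H^1$ is precompact in
$L^2(\Omega)$. Multiplication is continuous from $L^2\times L^2$ to $L^1$, so
$\{u\overline v:u,v\in B\}$ is precompact in $L^1(\Omega)$. A weak-$\star$
convergent sequence is bounded, and therefore converges uniformly on
precompact sets. Thus
\[
\sup_{u,v\in B}\Big|\int_\Omega(\rho_k-\rho)u\overline v\Big|\longrightarrow0.
\]
This settles the middle term of (\ref{form}), the only one containing $\rho$.
The first term is a polynomial in $\alpha$ whose coefficients are bounded
forms. For the last term, note that $\beta$ is uniformly continuous on $\Real$,
since it is continuous and $\beta(\xi)-i|\xi|\to0$ at infinity. So
$T_{\alpha_k}-T_\alpha\to0$ in the operator norm of $L^2(\mathcal S)$. Finally,
$g_{\alpha_k}\to g_\alpha$ uniformly, because the terms of the series for
$g_\alpha$ are continuous and $O(e^{-h|n|})$ on $K\times\mathcal S$.
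\end{proof}

\section{Optimal design}

To focus at a distance $h_1>0$ below the slab, one asks that $u(x,-b)$ be close
to the mirror-image field $H_0^{(2)}(\omega\sqrt{x^2+h_1^2})$. The Floquet
components of this target are
\begin{equation}\label{target}
q_\alpha=\frac1\pi\sum_{n\in\Z}
\overline{\big(e^{i\beta_nh_1}/\beta_n\big)}\,e^{inx},
\end{equation}
defined for all but finitely many $\alpha\in K$. We have
$\|q_\alpha\|_2^2=\frac2\pi\sum_nm(n+\alpha)^2$, where
$m(\xi)=e^{-h_1\im\beta(\xi)}|\omega^2-\xi^2|^{-1/2}$. In particular
$\|q_\alpha\|_2\le\sum_nm(n+\alpha)$, and since $m\in L^1(\Real)$,
\begin{equation}\label{integrable}
\int_K\|q_\alpha\|_2\,d\alpha<\infty.
\end{equation}
We allow as a target any measurable family $q_\alpha\in L^2(\mathcal S)$
satisfying (\ref{integrable}).

\subsection{Problem formulation}

Let $F(\rho,\alpha)\in L^2(\mathcal S)$ be the trace on $\Gamma_b$ of the weak
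solution of (\ref{bvp}). The problem of Dobson and Simeonova is to minimize
\[
J(\rho)=\frac12\int_K\|F(\rho,\alpha)-q_\alpha\|_2^2\,d\alpha
\]
over $\mathcal A$. The part of $J$ which depends on the design is
\[
J_0(\rho)=\int_K\Big(\frac12\|F(\rho,\alpha)\|_2^2
-\re\langle F(\rho,\alpha),q_\alpha\rangle_{L^2}\Big)\,d\alpha.
\]

\begin{theorem}\label{main}
The functional $J_0$ is finite and continuous on $\mathcal A$, and some
$\hat\rho\in\mathcal A$ minimizes both $J_0$ and $J$.
\end{theorem}

\begin{proof}
Inversion is continuous in operator norm on the set of invertible operators. By
Lemmas \ref{invertible} and \ref{continuous}, the field
$A(\rho,\alpha)^{-1}s_\alpha\in H^1$, and with it the trace $F(\rho,\alpha)$, is
therefore continuous on the compact set $\mathcal A\times K$. In particular
$\|F\|_2\le C$ on this set, and the integrand of $J_0$ is dominated by the
integrable function $\frac12C^2+C\|q_\alpha\|_2$. So $J_0$ is finite and
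continuous on $\mathcal A$, and attains its minimum at some $\hat\rho$. Since
\begin{equation}\label{split}
J(\rho)=J_0(\rho)+\frac12\int_K\|q_\alpha\|_2^2\,d\alpha,
\end{equation}
the same $\hat\rho$ minimizes $J$.
\end{proof}

This completes the proof of \cite[Theorem~3.1]{DS}.

\subsection{Remarks on the objective and the fields}

For the target (\ref{target}), the constant in (\ref{split}) equals
$\frac1\pi\int_\Real m^2$, which diverges logarithmically at $\xi=\pm\omega$.
Read literally, $J$ is then $+\infty$ for every design. This is why we have
included $J_0$ in the theorem. Its minimizer is optimal in the intended sense:
for every $\rho\in\mathcal A$, the integral
\[
\int_K\big(\|F(\rho,\alpha)-q_\alpha\|_2^2
-\|F(\hat\rho,\alpha)-q_\alpha\|_2^2\big)\,d\alpha
\]
converges absolutely and is nonnegative. For square-integrable targets, $J$
itself is finite. The proof is unchanged if the integral over $K$ is replaced
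by a finite sum over values of $\alpha$ at which $q_\alpha$ is defined, as in
the computations of \cite{DS}.

The proof shows that the fields are bounded in $H^1$, uniformly on
$\mathcal A\times K$. We did not need the uniform $H^2$ bound stated in
\cite[Lemma~2.1]{DS}, but it follows quickly. Put $p=\omega^2\rho u$ and
$\xi=n+\alpha$. Test the equation with $\xi^2u_n(y)e^{inx}$, take real parts,
and apply Young's inequality to obtain
\[
\xi^2\|u_n'\|_2^2+\tfrac12\xi^4\|u_n\|_2^2
\le\tfrac12\|p_n\|_2^2+\tfrac2\pi\,\xi^2e^{-h\im\beta_n}|u_n(0)|.
\]
The sum over $n$ of the right side is uniformly bounded. This bounds
$(\partial_x+i\alpha)\nabla_\alpha u$ in $L^2(\Omega)$, and the differential
equation then bounds $\partial_y^2u$.

\section{Structures without absorption}

Most of the computations in \cite{DS} take $\rho_{i_0}=0$, a case outside their
theorem. Guided modes can then make $A(\rho,\alpha)$ singular, so that no
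uniform bound on its inverse is available. Lemma~\ref{continuous} does not use
absorption, however, and it suffices to have invertibility for almost every
$\alpha$.

We obtain this by Thomas's method of complex quasi-momenta \cite{Thomas}, which
was adapted to open periodic structures by Filonov and Klopp \cite{FK} and by
Hoang and Radosz \cite{HR}. Besides the Fredholm alternative, we use the
analytic Fredholm theorem \cite[Theorem~VI.14]{RS}: if $C(z)$ is a holomorphic
family of compact operators on a Hilbert space, defined on a connected open
subset of $\mathbb C$, and $I-C(z)$ is invertible at one point, then it is
invertible outside a discrete set.

\begin{lemma}\label{generic}
For each $\rho\in L^\infty(\Omega)$, the operator $A(\rho,\alpha)$ is invertible
for all but countably many $\alpha\in K$.
\end{lemma}

\begin{proof}
The operator $A(1+i,\alpha)$ is invertible by Lemma~\ref{invertible}, and
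$A(\rho,\alpha)$ differs from it by a compact operator, by Rellich's theorem.
So it is enough to prove injectivity. Remove from $K$ its endpoints and the
finitely many points where some $\beta_n$ vanishes, and let $U$ be one of the
remaining open intervals. If $\alpha\in U$ and $A(\rho,\alpha)u=0$, then
\[
u_n''+\beta_n^2u_n=-\omega^2\big((\rho-1)u\big)_n,\quad
u_n'(0)=i\beta_nu_n(0),\quad u_n'(-b)=-i\beta_nu_n(-b).
\]
Solving these equations gives $u=\omega^2G_\alpha\big((\rho-1)u\big)$, where
\[
(G_\alpha f)_n(y)=\frac{i}{2\beta_n}\int_{-b}^0e^{i\beta_n|y-t|}f_n(t)\,dt.
\]

Write $\xi=n+\alpha$. The function $\beta_n^2=\omega^2-\xi^2$ has no zero for
$\alpha$ in the strip $U+i\Real$, so $\beta_n$ extends holomorphically from $U$
to this strip. There $|\beta_n|^2=|\xi-\omega|\,|\xi+\omega|$, whence
\[
|\beta_n|\ge\max\{|\im\alpha|,\ |n|-\omega-\tfrac12\}.
\]
We also have $\im\beta_n\ge-\omega$. Indeed, if $|\re\xi|<\omega$ on the strip,
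then
\[
2(\im\beta_n)^2=|\beta_n^2|-\re(\beta_n^2)\le|\xi|^2+\re(\xi^2)
=2(\re\xi)^2<2\omega^2.
\]
Otherwise $|\re\xi|>\omega$ on the strip. Then $\omega^2-\xi^2\notin[0,\infty)$,
so $\im\beta_n$ never vanishes and stays positive.

The $n$th block of $G_\alpha$ therefore has Hilbert--Schmidt norm at most
$be^{\omega b}/(2|\beta_n|)$, which tends to zero as $|n|\to\infty$, uniformly
on the strip. Thus $G_\alpha$ is a holomorphic family of compact operators on
$L^2(\Omega)$, and $\|G_\alpha\|\le be^{\omega b}/(2|\im\alpha|)$. It follows
that $I-\omega^2G_\alpha(\rho-1)$ is invertible for large $|\im\alpha|$, and
hence outside a discrete subset of the strip. For $\alpha\in U$ outside that
subset, $u=0$.
\end{proof}

For every $\rho\in L^\infty(\Omega)$, the function $F(\rho,\cdot)$ is now defined
and continuous on a relatively open subset of $K$ with countable complement. So
$J(\rho)\in[0,\infty]$ is defined.

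\begin{theorem}\label{lossless}
The functional $J$ attains its infimum on every nonempty, bounded,
weak-$\star$ closed subset of $L^\infty(\Omega)$.
\end{theorem}

\begin{proof}
Let $\rho_k\to\rho$ weak-$\star$. For almost every $\alpha$, all the operators
$A(\rho_k,\alpha)$ and $A(\rho,\alpha)$ are invertible, by Lemma~\ref{generic}.
For such $\alpha$, Lemma~\ref{continuous} and continuity of inversion give
$F(\rho_k,\alpha)\to F(\rho,\alpha)$. By Fatou's lemma,
$J(\rho)\le\liminf J(\rho_k)$. So $J$ is lower semicontinuous on a compact
metrizable set.
\end{proof}

The minimum is finite whenever the target is square integrable and the set
contains a coefficient of the kind admitted in Section 2.2. An example is the
class $\mathcal A$ with $0=\rho_{i_0}<\rho_{i_1}$.

\section{Conclusions}

The existence of an optimal focusing structure follows from two facts about the
Helmholtz operator: it is invertible, and it depends on the design continuously
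in norm.

Two limitations remain. First, Lemma~\ref{continuous} relies on $\rho$
multiplying the lowest-order term. In the other polarization the coefficient
multiplies products of gradients, which are not precompact in $L^1$, and the
argument does not apply. Second, without absorption we have not proved that
$J_0$ is finite or has a minimizer. For the target (\ref{target}), the infimum
in Theorem~\ref{lossless} may be $+\infty$, in which case that theorem carries
no information.

\begin{thebibliography}{99}

\bibitem{Borisov} {\sc D.~I. Borisov}, {\em Homogenization for operators with
arbitrary perturbations in coefficients}, arXiv:2206.09331 (2022).

\bibitem{Claret} {\sc G.~Claret}, {\em Helmholtz transmission problem and
intrinsic impedance scattering problem on extension domains},
arXiv:2601.14866 (2026).

\bibitem{Dobson} {\sc D.~C. Dobson}, {\em Optimal design of periodic
antireflective structures for the Helmholtz equation}, European J. Appl. Math.,
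4 (1993).

\bibitem{DS} {\sc D.~C. Dobson and L.~B. Simeonova}, {\em Optimization of
periodic composite structures for sub-wavelength focusing}, arXiv:0803.1474
(2008). Numbering and comments refer to this version.

\bibitem{FK} {\sc N.~Filonov and F.~Klopp}, {\em Absolute continuity of the
spectrum of a Schr\"odinger operator with a potential which is periodic in some
directions and decays in others}, Doc. Math., 9 (2004); arXiv:math-ph/0402013.

\bibitem{GSV} {\sc I.~G. Graham, E.~A. Spence and E.~Vainikko}, {\em Domain
decomposition preconditioning for high-frequency Helmholtz problems with
absorption}, Math. Comp., 86 (2017); arXiv:1507.02097.

\bibitem{HR} {\sc V.~Hoang and M.~Radosz}, {\em Absence of bound states for
waveguides in 2D periodic structures}, arXiv:1111.4578 (2011).

\bibitem{Luo} {\sc C.~Luo, S.~G. Johnson, J.~D. Joannopoulos and J.~B. Pendry},
{\em All-angle negative refraction without negative effective index},
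Phys. Rev. B, 65 (2002), 201104.

\bibitem{OW} {\sc B.~Osting and M.~I. Weinstein}, {\em Long-lived scattering
resonances and Bragg structures}, arXiv:1301.3600 (2013).

\bibitem{Pendry} {\sc J.~B. Pendry}, {\em Negative refraction makes a perfect
lens}, Phys. Rev. Lett., 85 (2000), pp.~3966--3969.

\bibitem{RS} {\sc M.~Reed and B.~Simon}, {\em Methods of Modern Mathematical
Physics I: Functional Analysis}, revised ed., Academic Press, New York, 1980.

\bibitem{Thomas} {\sc L.~E. Thomas}, {\em Time dependent approach to scattering
from impurities in a crystal}, Comm. Math. Phys., 33 (1973), pp.~335--343.

\bibitem{Veselago} {\sc V.~G. Veselago}, {\em The electrodynamics of substances
with simultaneously negative values of $\epsilon$ and $\mu$}, Usp. Fiz. Nauk,
92 (1967), p.~517.

\end{thebibliography}

\end{document}
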